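# The worst column ordering of a Gaussian matrix has growth factor $e^{\Theta(\sqrt n)}$ under partial pivoting

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an $n\times n$ matrix with independent standard normal entries, the growth factor of Gaussian elimination with partial pivoting is known to be $n^{1/2+o(1)}$ with high probability. It depends, however, on the order of the columns, that is, on how the unknowns are numbered. We prove that with probability tending to 1, its maximum over all $n!$ orders lies between $e^{c\sqrt n}$ and $e^{2\sqrt n}$, where $c>0$ is an absolute constant. The corner entry $u_{nn}$, by contrast, is with high probability polynomially bounded in all orders at once. The results concern exact arithmetic, and the proof does not find a bad order efficiently.

**Key words.** Gaussian elimination, growth factor, column ordering, random matrices

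## 1. Introduction

Since Wilkinson's analysis of 1961 [14], the stability of Gaussian elimination with partial pivoting (GE) has been measured by its growth factor $\rho$. This number can reach $2^{n-1}$, yet for random matrices it is observed to be small [12].

Much of that observation is now proved. For Gaussian matrices, Huang and Tikhomirov [4] showed that $\rho$ is polynomially bounded with high probability. Trefethen [11] gave the bound $n^{1/2+o(1)}$ for the corner entry $u_{nn}$, and Urschel [13] established it for $\rho$ itself. In the other direction, Spielman and Yu [9] showed that over a wide range of $t$, growth $t$ has probability at least $\exp(-O(\log^2 t\,\log n))$.

Trefethen's argument hands the row interchanges to an adversary, a device he calls diabolical pivoting, and keeps only the fact that the multipliers are at most 1. That adversary is a fiction of the proof, since apart from ties exactly one row order has such multipliers. But there is an ordering that GE does leave open. The algorithm reorders the equations and takes the unknowns as they come. What could an adversary achieve who sees a random matrix, may not alter any entry, and may only renumber the unknowns?

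Here we show that the answer is growth $e^{\Theta(\sqrt n)}$. Thus nearly every large Gaussian matrix is a column permutation of a matrix with superpolynomial growth. To our knowledge, no superpolynomial lower bound was known for this problem.

The upper bound is a short application of Trefethen's ideas. The lower bound is the main result. It cannot be obtained by multiplying the probability of [9] by $n!$. That construction places the growth in the last steps of the elimination, and we shall see that for a typical matrix no ordering produces growth $e^{c\sqrt n}$ there. Instead we use exponentially many choices of the early columns. For each choice we design artificial later columns that force growth. We then show that, averaged over the choices, the artificial columns are close enough to random ones to be found in the matrix itself.

Two related results concern rows. Shah and Urschel [8] show that every nonsingular matrix has a row order with polynomial growth. When rows can be selected freely, the worst square submatrix of a tall random matrix has an exponentially small singular value; see [15]. In our problem GE selects the rows.

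The proof borrows several ideas. The description of the nonpivot rows by a polytope is from [4]. The use of a determinant to measure the cost of forcing growth is from [9]. Obtaining exponential precision from exponentially many choices by a moment calculation goes back to work on number partitioning [5], and comparison with a planted model is familiar from [1].

## 2. Problem setting and the definition of "diabolically ordered"

A *random* vector or matrix has independent $N(0,1)$ entries, and $\gamma$ denotes standard Gaussian measure. Norms are 2-norms unless marked otherwise. We write $A_{PJ}$ for the submatrix with rows $P$ and columns $J$, and $A_J$ if all rows are kept. Arithmetic is exact, and $n$ is always sufficiently large.

Let $U^{(k)}$ be the matrix after $k$ steps of GE, with $U^{(0)}=A$. The growth factor is
$$\rho(A)=\frac{\max_{i,j,k}|u^{(k)}_{ij}|}{\max_{i,j}|a_{ij}|}.$$
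Using only the final factor $U$ in the numerator changes this by at most a factor $n$, since each Schur complement is a product of trailing blocks of $L$ and $U$.

*Definition.* The *diabolical growth factor* of $A$ is
$$\rho^*(A)=\max_Q\rho(AQ),$$
where $Q$ ranges over permutation matrices. A matrix $AQ$ attaining the maximum is *diabolically ordered*.

We use three standard estimates. A random $n\times n$ matrix has $\|A\|\le3\sqrt n$ with probability at least $1-e^{-n/2}$. A random $(k-g)\times k$ matrix satisfies
$$\Pr(\sigma_{\min}\le x)\le\Big(\frac{e\sqrt k\,x}{g+1}\Big)^{g+1};\tag{2.1}$$
see [2] or [3, Proposition A.3], the case of one row being the usual bound for a $\chi_k$ variable. Finally, by [6, Lemma 1], if $\zeta\sim N(0,\Sigma)$, then with probability at least $1-2e^{-t}$,
$$\big|\|\zeta\|^2-\operatorname{tr}\Sigma\big|\le2\sqrt{t\|\Sigma\|\operatorname{tr}\Sigma}+2t\|\Sigma\|,\qquad\text{so that}\qquad\|\zeta\|^2\le2\operatorname{tr}\Sigma+3t\|\Sigma\|.\tag{2.2}$$

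If the first $k$ steps of GE use columns $J$ and pivot rows $P$, we call $T=A_{PJ}$ the *pivot block*. It depends only on that ordered list of columns. With probability at least $1-2e^{-n/2}$, for every $Q$ and every $k\le n/2$, the pivot block of $AQ$ satisfies
$$\|T^{-1}\|\le6n^{3/2}\rho(AQ).\tag{2.3}$$
Indeed, by (2.1) and a union bound we may assume that all $n\times k$ and $k\times n$ submatrices have $\sigma_{\min}\ge1$, and that $\|A\|\le3\sqrt n$. If $S$ is the Schur complement of $T$, padded with zeros, then
$$\|T^{-1}\|\le\|A_JT^{-1}A_{P,:}\|=\|A-S\|\le3\sqrt n+3n^{3/2}\rho(AQ).$$

Urschel [13, Theorem 1.4] proves that for each $\alpha>0$, the growth factor defined by $U$ exceeds $\sqrt n\,e^{C_\alpha\sqrt{\log n}}$ with probability less than $n^{-\alpha}$. We need only the following consequence of this and (2.3). For any *fixed* list of at most $n/2$ columns,
$$\Pr(\|T^{-1}\|>n^4)\le2/n.\tag{2.4}$$

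## 3. First theorem: at most $e^{2\sqrt n}$ for every ordering

**Theorem 1.** *Let $A$ be a random $n\times n$ matrix, with $n$ sufficiently large. Then $\rho^*(A)\le e^{2\sqrt n}$ with probability at least $1-e^{-n/50}$. Moreover, for every $t>0$, the probability that some column order gives $|u_{nn}|>t\,n^{5/2}$ is at most $1/t$.*

*Proof.* Put $\mu=\lceil\sqrt{2n}\rceil$ and $x=e^{-\sqrt n}$. Although $A$ has $n!$ column orders, it has at most $4^n$ submatrices. By (2.1), the probability that some submatrix with $\mu$ more columns than rows has $\sigma_{\min}\le x$ is at most
$$4^n(2x)^{\sqrt{2n}}=\exp\big((\log4-\sqrt2)n+O(\sqrt n)\big),$$
and $\log 4-\sqrt2<-0.027$. Assume that there is no such submatrix and that $\|A\|\le3\sqrt n$.

Take any column order. Let $J$ be its first $k$ columns, and let $P$ be its first $k-\mu$ pivot rows (none if $k\le\mu$). After $k$ steps, each remaining row has the form $m^\top A$ with $m^\top A_J=0$. Write $m=m'+m''$, where $m'$ is the part supported on $P$. The multipliers are at most 1, so each of the last $\mu$ steps at most doubles the largest value of $\|m''\|_1$ among the remaining rows. Thus $\|m''\|_1\le2^\mu$.

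Since $m'^\top A_J=-m''^\top A_J$ and $\sigma_{\min}(A_{PJ})>x$, we obtain
$$\|m\|\le2^\mu\big(1+3\sqrt n\,e^{\sqrt n}\big).$$
The entries of $m^\top A$ are at most $\sqrt n\,\|m\|\max|a_{ij}|$. As $1+\sqrt2\log2<2$, the first claim follows.

If column $j$ and row $i$ come last, then $u_{nn}=1/(A^{-1})_{ji}$. For fixed $i$ and $j$ this equals $w^\top a_j/w_i$, where $a_j$ is column $j$ and $w$ is a unit normal to the other columns. The numerator is $N(0,1)$ and independent of $w$, and $\Pr(|w_i|\le y)\le y\sqrt n$. So the ratio exceeds $tn^{5/2}$ in size with probability at most $1/(tn^2)$. Now sum over $i$ and $j$. ∎

For the last $O(\sqrt n)$ steps of the elimination, only $e^{O(\sqrt n\log n)}$ submatrices enter this argument, and we may take $\mu=\lceil n^{1/3}\rceil$ and $x=e^{-n^{1/3}}$. With high probability, then, no ordering gives growth beyond $e^{2n^{1/3}}$ in those last Schur complements. Growth $e^{c\sqrt n}$ must be sought earlier.

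## 4. Second theorem: at least $e^{c\sqrt n}$ for some ordering

**Theorem 2.** *Let $A$ be a random $n\times n$ matrix.*

*(a) For every $\theta\in(0,1]$ there is $c>0$ such that, for all sufficiently large $n$, with probability at least $1-n^{-1/6}$ some permutation $Q$ moving only the first $\theta n$ columns gives $\rho(AQ)\ge e^{c\sqrt n}$.*

*(b) For every $M>0$ there is $c>0$ such that, for all sufficiently large $n$, $\rho^*(A)\ge e^{c\sqrt n}$ with probability at least $1-n^{-M}$.*

*Proof.* Let $p=\lfloor\theta n/4\rfloor$. Let $X$ consist of the first $2p$ columns of $A$, and call the next $2p$ columns the *reserve*. Our list will consist of $p$ columns of $X$, the *opening*, followed by $\mu$ columns of the reserve. By (2.3), it is enough to make its pivot block nearly singular.

Fix a family $\mathcal J$ of $N=\lfloor e^{p/100}\rfloor$ openings, each taken in increasing order, such that
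$$|(J_2\cap J_3)\setminus J_1|\ge p/8\quad\text{for all distinct }J_1,J_2,J_3\in\mathcal J.\tag{4.1}$$
To see that one exists, pair off the $2p$ indices and let each opening choose one index from each pair at random. By Hoeffding's inequality, (4.1) fails with probability at most $N^3e^{-p/32}<1$.

Let $\nu(Y,x)$ count the eigenvalues of $Y^\top Y$ that are at most $x^2$. Lemma 1 of the Appendix supplies a constant $K_0\ge1$ such that, with probability at least $1-e^{-n/3}$, every $p\times p$ submatrix $T_0$ of $X$ satisfies
$$\nu(T_0,K_0)\ge2\sqrt n,\qquad\nu(T_0,x)\le K_0x\sqrt n\quad(x\ge1).\tag{4.2}$$
Set
$$s=\lceil30\log n\rceil,\qquad d=1000s,\qquad\eta=10^{-4},\qquad K=8K_0^3/\eta^2.$$
Let $\mu$ now be the largest multiple of $s$ not exceeding $\delta\sqrt n$, where the constant $\delta\le1/25$ will be chosen in Step 4. Constants denoted by $C$ may depend on $\theta$, but not on $\delta$.

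Growth will come from the $s\times s$ matrix $W$ with 1 on the diagonal, $-0.9$ on the first two subdiagonals, and 0 elsewhere. It satisfies
$$W\,(1,\,1.5,\,\dots,\,1.5^{s-1})^\top=(1,\,0.6,\,0,\dots,0)^\top.\tag{4.3}$$

***Step 1: an artificial continuation of each opening.*** Fix $X$ and $J\in\mathcal J$. Let $P_0$ be the pivot rows of $X_J$ and $T_0$ its pivot block, and list the other rows in increasing order. We append $\mu$ artificial columns to $X_J$, in rounds of $s$. Each round is assigned the next $s$ rows of the list, which are intended to be its pivot rows.

At the start of a round, let $P$ consist of $P_0$ and the rows assigned to earlier rounds. Let $D$ be the rows assigned to this round, and put $F=P\cup D$. Restricting the columns present so far to $F$ gives
$$R=\begin{pmatrix}T\\ \Xi\end{pmatrix},$$
where the square matrix $T$ occupies the rows $P$ and $\Xi$ occupies the rows $D$. If $T$ is invertible, define
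$$\Psi(T)=\min_{\lambda>0}\ \log\frac{\det(T^\top T+\lambda I)}{\lambda^d\,(\det T)^2}.$$
Differentiation shows that the minimum is attained at the unique $\lambda$ for which
$$\Omega=\lambda(T^\top T+\lambda I)^{-1}\quad\text{has trace }d.$$
From now on $\lambda$ has this value, and $H=\eta d/\sqrt\lambda$. The next pivots will be of size about $H$, and $\Psi$ will control how improbable the artificial columns are.

Call the round *regular* if $T_0$ satisfies (4.2), $T$ is invertible, and
$$\Psi(T)\le\sqrt n,\qquad\|\Xi\Omega\Xi^\top-dI\|\le d/2.\tag{4.4}$$
In a round that is not regular, we append $s$ random vectors.

In a regular round, let $\{z_i\}$ be an orthonormal basis of $\mathbb R^F$ consisting of left singular vectors of $R$. Let $\sigma_i$ be the singular values, exactly $s$ of which are zero. We generate the $s$ new columns independently, the $j$th one $b$ as follows.

1. Let $x$ be column $j$ of $H(W+E)$, where the entries of $E$ are independent and uniform on $[-4^{-s},4^{-s}]$. Let $u\in\mathbb R^F$ equal $0$ on $P$ and $x$ on $D$.
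2. With independent $g_i\sim N(0,1)$, set
$$z_i^\top b=\begin{cases}\dfrac{\lambda}{\sigma_i^2+\lambda}\,z_i^\top u+\dfrac{\eta\sigma_i}{\sqrt{\sigma_i^2+\lambda}}\,g_i,&\sigma_i\le K,\\[2mm] g_i,&\sigma_i>K.\end{cases}$$
3. Let the entries of $b$ outside $F$ be independent $N(0,1)$.

When $\sigma_i=0$ we have $z_i^\top b=z_i^\top u$. Hence
$$b_F=Rv+u\tag{4.5}$$
for a unique vector $v$. After elimination with pivot block $T$, the column $b$ therefore equals $x$ on $D$. In any row $i\notin F$ it equals $b_i-\xi_iv$, where $\xi_i$ is row $i$ of the columns present at the start of the round.

We record some estimates valid in every regular round. By interlacing, adding a row lowers $\nu$ by 0 or 1, and adding a column raises it by 0 or 1. So (4.2) gives $\nu(T,K_0)\ge\sqrt n$ and $\nu(R,y)\le2K_0y\sqrt n$ for $y\ge1$. The first inequality implies $d\ge\sqrt n\,\lambda/(K_0^2+\lambda)$, and so $\lambda\le2K_0^2d/\sqrt n$. In particular $\lambda\to0$ and $H/d\to\infty$. The second implies
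$$\sum_{\sigma_i>K}\sigma_i^{-2}\le\int_K^\infty2y^{-3}\nu(R,y)\,dy\le\frac{4K_0\sqrt n}{K}\le\frac{\eta^2d}{\lambda}=\frac{H^2}{d}.\tag{4.6}$$

Since $R^\top R=T^\top T+\Xi^\top\Xi$ is a positive semidefinite update of rank at most $s$,
$$d-s\le\sum_{\sigma_i>0}\frac{\lambda}{\sigma_i^2+\lambda}\le d,\qquad\frac{\det(R^\top R+\lambda I)}{\det(T^\top T+\lambda I)}=\det\Big(I+\frac{\Xi\Omega\Xi^\top}{\lambda}\Big)\le\Big(\frac{2d}{\lambda}\Big)^s.\tag{4.7}$$

Finally, $\|x\|^2\le3H^2$, so block inversion and (4.4) give
$$\sum_i\frac{(z_i^\top u)^2}{\sigma_i^2+\lambda}=u^\top(RR^\top+\lambda I)^{-1}u=x^\top(\lambda I+\Xi\Omega\Xi^\top)^{-1}x\le\frac{6H^2}{d}.\tag{4.8}$$
It follows that the mean $h$ of $b$ given $x$ satisfies
$$\|h\|^2\le6\lambda H^2/d=6\eta^2d.\tag{4.9}$$

***Step 2: the continuation produces growth.*** Keep $J$ fixed and let $X$ be random. We claim that with probability at least $1-3/n$, GE selects the intended pivot rows and the final pivot block satisfies
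$$\|T^{-1}\|\ge e^{\mu/5}/K_0.\tag{4.10}$$

We first describe the nonpivot rows, following [4]. For a set $P$ of $p$ rows, let $U_0$ be the upper triangular factor that GE computes for $X_{PJ}$. Apart from ties, $P_0=P$ exactly when every other row of $X_J$ lies in
$$\mathcal K=\{\xi:\|\xi U_0^{-1}\|_\infty\le1\}.$$
Given $P_0$ and $T_0$, the other rows are thus independent random vectors conditioned to lie in $\mathcal K$. Summing over $P$ gives $\Pr(\gamma(\mathcal K)<1/8)\le2^n8^{-(n-p)}\le2^{-n}$.

We may therefore assume that $\gamma(\mathcal K)\ge1/8$, that (4.2) holds, and, by (2.4), that $\|T_0^{-1}\|\le n^4$. These conditions concern $T_0$ alone, and they fail with probability at most $2/n+2e^{-n/3}$. Trying $\lambda=n^{-9}$ gives $\Psi(T_0)\le1+9d\log n$.

A round looks only at its rows $F$, and extends all other rows by fresh normal entries. By induction we obtain the following property.

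(∗) *Given $P_0$ and the current $T$, the rows outside $P$ are independent, each with density at most 8 relative to $\gamma$.*

Condition on $P_0$ and on an invertible $T$ with $\Psi(T)\le\sqrt n$. Let $B$ be the $s$ new columns restricted to $F$, and put $T'=[R\ \ B]$. We show that the next four statements all hold, except with probability at most $10n^{-2}$.

*(i) The round is regular.* Suppose first that $\Xi$ is a random matrix, and let $a$ be a unit vector. By (2.2) with $t=d/100$, we have $|a^\top\Xi\Omega\Xi^\top a-d|\le d/4$ except with probability $2e^{-10s}$. If this holds on a $1/4$-net of the sphere, which needs at most $9^s$ points, then (4.4) follows. By (∗), the actual failure probability is at most $2\cdot72^se^{-10s}\le e^{-5s}$.

*(ii) If GE has selected the rows $P$, it next selects the rows $D$.* In the basis of right singular vectors of $R$, the vector $v$ of (4.5) has coordinates
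$$-\frac{\sigma_i\,z_i^\top u}{\sigma_i^2+\lambda}+\frac{\eta g_i}{\sqrt{\sigma_i^2+\lambda}}\quad(0<\sigma_i\le K),\qquad\frac{g_i-z_i^\top u}{\sigma_i}\quad(\sigma_i>K).$$
Given $R$ and $E$, it is therefore Gaussian. By (4.8) its mean has squared norm at most $12H^2/d$. Its covariance $\Sigma$ is the same for all $s$ columns, and by (4.6) and (4.7),
$$\frac{H^2}{2d}\le\operatorname{tr}\Sigma\le\frac{2H^2}{d},\qquad\|\Sigma\|\le\frac{H^2}{d^2}.\tag{4.11}$$
By (2.2) with $t=d$, we have $1+\|v\|^2\le40H^2/d$ except with probability $2e^{-d}$. For $i\notin F$, the pair $(\xi_i,b_i)$ is independent of $v$. For such a $v$, (∗) gives
$$\Pr(|b_i-\xi_iv|>H/2)\le16e^{-d/320}.$$
So except with probability $n^{-10}$, the eliminated new columns equal $H(W+E)$ on $D$, and their entries in all other remaining rows are at most $H/2$.

Write $W+E=W(I+W^{-1}E)$. The entries of $W^{-1}E$ are at most $2^{-s}$. Each step of unpivoted elimination on $I+W^{-1}E$ changes the remaining entries by $O(4^{-s})$. Hence $I+W^{-1}E=L'U'$, where the entries of $L'-I$ and $U'-I$ are $O(2^{-s})$.

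Pivoting on the rows $D$ in order thus produces the upper factor $HU'$. The multipliers in $D$ are those of $WL'$, which are at most $0.9+o(1)$ in size. The other multipliers are at most $1/2+o(1)$. All are less than 1, so these are the pivots that GE selects. We also see that $|\det(W+E)|\ge1/2$.

*(iii) $\Psi(T')\le\Psi(T)+22s$.* By (4.5), $|\det T'|\ge\frac12H^s|\det T|$. Also
$$\det(T'^\top T'+\lambda I)=\det(R^\top R+\lambda I)\,\det\big(\lambda I+\lambda B^\top(RR^\top+\lambda I)^{-1}B\big).$$
A diagonal entry of the last matrix is $\lambda$ plus the squared norm of the vector with coordinates $\sqrt{\lambda/(\sigma_i^2+\lambda)}\,z_i^\top b$. Given $R$ and $E$, this vector is Gaussian. By (4.9) its mean has squared norm at most $d$. By (4.7) its covariance has trace at most $d$, and the covariance has norm at most 1.

By (2.2), all $s$ diagonal entries are at most $13d$, except with probability $2se^{-d}$. We now use the same $\lambda$ as a trial value for $T'$. Hadamard's inequality and (4.7) give
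$$e^{\Psi(T')-\Psi(T)}\le4\Big(\frac{26d^2}{\lambda H^2}\Big)^s=4(26/\eta^2)^s\le e^{22s}.$$

*(iv) $\|T'^{-1}\|\ge e^{s/5}\|T^{-1}\|$.* Choose $w$ with $\|Tw\|=1$ and $\|w\|=\|T^{-1}\|$. Let $V$ have the $s$ vectors $v$ as columns, and put $\alpha=(W+E)^{-1}\Xi w$. By (4.5),
$$T'\begin{pmatrix}w+V\alpha/H\\-\alpha/H\end{pmatrix}=\begin{pmatrix}Tw\\0\end{pmatrix},\qquad\text{so}\qquad\|T'^{-1}\|\ge\|w+V\alpha/H\|.$$
By (4.3), $\|(W+E)^{-1}\|\ge1.5^s/2$, so some entry of this inverse has size at least $1.5^s/(2s)$. By (∗), the entries of $\Xi w/\|w\|$ are independent, with densities at most 4, and they are independent of $E$. Conditioning on $E$ and on all but one of them shows that
$$\|\alpha\|\ge n^{-2}\,1.5^s\|w\|/(2s)$$
except with probability $8n^{-2}$.

Given $R$ and $E$, the vector $w+V\alpha/H$ is Gaussian with covariance $\|\alpha\|^2\Sigma/H^2$. By (4.11) it has variance at least $\|\alpha\|^2/n^2$ in some direction. Its norm is therefore at least $n^{-3}\|\alpha\|$, except with probability $n^{-2}$. The gain in the round is at least $n^{-6}1.5^s\ge e^{s/5}$, which proves (iv).

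As long as (i)–(iv) have held, $\Psi\le1+9d\log n+22\mu\le\sqrt n$, so the argument applies to the next round. There are fewer than $\sqrt n$ rounds, and $\|T_0^{-1}\|\ge1/K_0$ by (4.2). A union bound proves the claim.

***Step 3: different openings impose nearly independent conditions.*** Now fix an $X$ satisfying the conclusions of Lemma 1. For each $J$, and for *any* previous columns $b_1,\dots,b_{t-1}$, Step 1 prescribes a distribution for $b_t$. Let $f_J$ be its density relative to $\gamma$. We claim that, uniformly in the previous columns,
$$\int f_J^3\,d\gamma\le e^{C\sqrt n},\qquad\int f_{J_1}f_{J_2}f_{J_3}\,d\gamma\le n^{0.1}\quad\text{for distinct }J_1,J_2,J_3.\tag{4.12}$$

In a regular round, let the columns of $Z$ be the $z_i$ with $\sigma_i\le K$, padded with zeros. In any other round, let $Z$ be empty, so that $f_J=1$. The component of $b$ orthogonal to $Z$ is standard Gaussian and independent of $y=Z^\top b$. Thus
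$$f_J(b)=q(Z^\top b)/\varphi(Z^\top b),$$
where $q$ is the Lebesgue density of $y$ and $\varphi$ is the standard normal density. Given $x$, we have $y=Z^\top h+\eta\Lambda g$, with $\Lambda$ diagonal and $0\le\Lambda\le I$.

The matrix $X_{FJ}$ consists of columns of $R$, so $\|X_J^\top Z\|\le K$. Hence Lemma 1(b) applies. In particular $Z$ has $k\le C\sqrt n$ columns.

For the first bound in (4.12), let $Z_0$ contain the $s$ vectors with $\sigma_i=0$, and let $Z_{0,D}$ be its rows $D$. Then $Z_0^\top b=Z_{0,D}^\top x$. Complementary minors of the orthogonal matrix $[R(R^\top R)^{-1/2}\ \ Z_0]$ have equal absolute value, so
$$|\det Z_{0,D}|=|\det T|\Big/\prod_{\sigma_i>0}\sigma_i .$$
The density of $x$ is at most $4^{s^2}$. Given $x$, the other coordinates of $y$ are independent normal variables with the variances prescribed in Step 1. Using (4.7) and $\lambda\le1$, we obtain
$$\|q\|_\infty^2\le4^{2s^2}\eta^{-2k}\,\frac{\det(R^\top R+\lambda I)}{(\det T)^2}\le4^{2s^2}\eta^{-2k}(2d)^s\lambda^{d-s}e^{\Psi(T)}\le e^{C\sqrt n}.$$
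By (4.9), $\mathbb E\,e^{\|y\|^2}\le e^{12\eta^2d}(1-4\eta^2)^{-k/2}$. Therefore
$$\int f_J^3\,d\gamma=\mathbb E\,\big(q(y)/\varphi(y)\big)^2\le\|q\|_\infty^2(2\pi)^k\,\mathbb E\,e^{\|y\|^2}\le e^{C\sqrt n}.$$

For the second bound, let $\Gamma=I+\Delta$ be the Gram matrix of $[Z_1\ Z_2\ Z_3]$. Let $y$ stack independent samples from $q_1,q_2,q_3$. Under $\gamma$, the three projections $Z_a^\top b$ have joint law $N(0,\Gamma)$. Since $I-\Gamma^{-1}\le\Delta$,
$$\int f_{J_1}f_{J_2}f_{J_3}\,d\gamma=(\det\Gamma)^{-1/2}\,\mathbb E\,e^{y^\top(I-\Gamma^{-1})y/2}\le(\det\Gamma)^{-1/2}\,\mathbb E\,e^{y^\top\Delta y/2}.$$

Condition on the three vectors $x$. Then $y=\bar h+\eta\Lambda g$, with $\|\bar h\|^2\le18\eta^2d$ and $\Lambda$ again diagonal. Expanding the exponent and applying the Cauchy–Schwarz inequality, with $\|\Delta\|\le2$, gives
$$\mathbb E\,e^{y^\top\Delta y/2}\le e^{\|\bar h\|^2}\big(\mathbb E\,e^{2\eta\bar h^\top\Delta\Lambda g}\big)^{1/2}\big(\mathbb E\,e^{\eta^2g^\top\Lambda\Delta\Lambda g}\big)^{1/2}\le e^{2\|\bar h\|^2}\det(I-2\eta^2\Lambda\Delta\Lambda)^{-1/4}.$$

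If $Y$ is symmetric with trace zero and $I+Y\ge\beta I$ for some $\beta>0$, then $\det(I+Y)\ge e^{-\|Y\|_F^2/\beta}$. This follows from $\log(1+t)\ge t-t^2/(1+t)$. Now $\Delta$ has zero diagonal, and Lemma 1 gives $\Gamma\ge I/C$ and $\|\Delta\|_F\le C$. So both determinants above are bounded below by positive constants. The integral is at most $Ce^{36\eta^2d}\le Cn^{0.02}$, which proves (4.12).

***Step 4: finding a continuation in the reserve.*** Keep $X$ fixed as in Step 3. Let $\Pr^*$ be the law of $(b_1,\dots,b_\mu)$ when $J$ is chosen uniformly from $\mathcal J$ and continued as in Step 1.

Let $\Phi_J$ be the density of $(b_1,\dots,b_{t-1})$ for the opening $J$, relative to $\gamma$. Under $\Pr^*$, these columns have density $N^{-1}\sum_J\Phi_J$, and the conditional density of $b_t$ is
$$r_t=\sum_J\pi_Jf_J,\qquad\pi_J=\Phi_J\Big/\sum_{J'}\Phi_{J'}.$$
Expand $r_t^3$. We use the second bound of (4.12) for distinct triples, and the first bound with Hölder's inequality for the others. This gives
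$$\int r_t^3\,d\gamma\le n^{0.1}+3e^{C\sqrt n}\sum_J\pi_J^2.$$

The columns seen so far do not come close to identifying the opening. Indeed, (4.12) implies $\int f_J^2\,d\gamma\le e^{C\sqrt n}$, and integrating one column at a time gives $\int\Phi_J^2\,d\gamma\le e^{C\mu\sqrt n}\le e^{C\delta n}$. Hence
$$\mathbb E^*\sum_J\pi_J^2\le\mathbb E^*\Big(\sum_J\pi_J^2\Big)^{1/2}=\frac1N\int\Big(\sum_J\Phi_J^2\Big)^{1/2}d\gamma\le N^{-1/2}e^{C\delta n/2}.$$
Since $N$ is exponential in $n$, we can choose $\delta=\delta(\theta)>0$ so that the right side is at most $N^{-1/4}$. Then $\mathbb E^*\,r_t(b_t)^2=\mathbb E^*\int r_t^3\,d\gamma\le2n^{0.1}$. By Markov's inequality,
$${\Pr}^*\big(r_t(b_t)>n^{0.4}\text{ for some }t\le\mu\big)\le2\mu\,n^{-0.7}\le2n^{-1/5}.\tag{4.13}$$

We now imitate $\Pr^*$ with actual columns of $A$, by rejection sampling. The reserve is independent of $X$. Divide it into $\mu$ groups of $\ell\ge\theta\sqrt n$ columns, discarding any remainder. Having selected $b_1,\dots,b_{t-1}$, put $\tilde r_t=r_t\mathbf 1\{r_t\le n^{0.4}\}$. Examine the columns $b$ of group $t$ in turn, accepting each with probability $n^{-0.4}\tilde r_t(b)$. Let $b_t$ be the first one accepted, and give up if there is none.

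A single trial succeeds with some probability $a\le n^{-0.4}$. The selected column thus has the subprobability density
$$n^{-0.4}\,\tilde r_t\sum_{i=0}^{\ell-1}(1-a)^i\ \ge\ (1-e^{-\theta n^{0.1}})\,\tilde r_t.$$
Multiply these bounds over $t$ and use (4.13). For any set $\mathcal E$ of sequences, the procedure delivers a sequence in $\mathcal E$ with probability at least
$${\Pr}^*(\mathcal E)-2n^{-1/5}-\mu e^{-\theta n^{0.1}}.$$

Take $\mathcal E$ to be the set of sequences for which, for some $J\in\mathcal J$, the pivot block of $[X_J\ b_1\ \cdots\ b_\mu]$ satisfies (4.10). By Step 2, the average of $\Pr^*(\mathcal E)$ over all $X$ is at least $1-3/n$. Lemma 1 excludes only an exponentially small set of $X$. We conclude:

> With probability at least $1-3n^{-1/5}$, the first $4p$ columns of $A$ contain an ordered list of $p+\mu\le n/2$ distinct columns whose pivot block satisfies (4.10).

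Move this list to the front. By (2.3), part (a) holds with $c=\delta/6$.

For (b), take $\theta=1/m$ with $m$ an integer greater than $6M$. The event just displayed depends only on the $4p\le n/m$ columns concerned. The corresponding events for $m$ disjoint sets of columns are independent, so all of them fail with probability at most $(3n^{-1/5})^m$. If one occurs, we move its list to the front and apply (2.3). ∎

## 5. Conjecture: a limiting constant in the exponent

Theorems 1 and 2 determine the order of $\log\rho^*$. The constant in Theorem 2 is extremely small, and we have not tried to improve it. We expect the following, for which we have no proof.

**Conjecture.** *For a random $n\times n$ matrix $A$, the quantity $n^{-1/2}\log\rho^*(A)$ converges in probability to a constant.*

By our theorems, such a constant must lie in $(0,2]$.

## 6. Discussion

The exponent $\sqrt n$ arises in the same way in both proofs. The state of the elimination is determined by a set of rows and a set of columns, so the adversary has $e^{\Theta(n)}$ states to choose from. Bounded multipliers mean that growth $e^{\mu}$ takes at least of order $\mu$ steps, and sustaining it costs a factor $e^{-\Theta(\mu)}$ in probability at each step. The two effects balance when $\mu^2$ is of order $n$.

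The corner entry behaves differently. In a fixed order, $u_{nn}$ and $\rho$ obey the same bound $n^{1/2+o(1)}$. Under diabolical ordering, $u_{nn}$ stays polynomial, because it has only $n^2$ possible values. The large entries of Theorem 2 appear in the interior of the elimination and are gone by the end.

Nothing here suggests a danger in ordinary computation. By Urschel's theorem and Markov's inequality, the bad orders of a typical matrix form a superpolynomially small fraction of all orders. Our procedure for finding one sums over exponentially many openings, and we do not know whether superpolynomial growth can be found in polynomial time. Nor have we analyzed rounding errors. What the theorems show is that the small growth of GE on Gaussian matrices depends on the unknowns being numbered without adversarial knowledge of the entries.

## Appendix

The following lemma was used in the proof of Theorem 2. As there, $p=\lfloor\theta n/4\rfloor$, $X$ is a random $n\times2p$ matrix, and $\mathcal J$ satisfies (4.1).

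**Lemma 1.** *For each $\theta$ there is $K_0\ge1$ with the following property. For each $K\ge1$ there is $C$ such that, for all sufficiently large $n$, both statements below hold with probability at least $1-e^{-n/3}$.*

*(a) Every $p\times p$ submatrix of $X$ satisfies (4.2).*

*(b) Let $J_1,J_2,J_3\in\mathcal J$ be distinct. For $a=1,2,3$, let $Z_a$ be any matrix, possibly empty, with orthonormal columns supported on a row set $F_a$, where $p\le|F_a|\le p+\sqrt n$ and $\|X_{J_a}^\top Z_a\|\le K$. Then each $Z_a$ has at most $C\sqrt n$ columns, and the Gram matrix $\Gamma$ of $[Z_1\ Z_2\ Z_3]$ satisfies $\Gamma\ge I/C$ and $\|\Gamma-I\|_F\le C$.*

*Proof.* Szarek [10] proved that for $i\le p/2$, the $i$th smallest singular value of a random $p\times p$ matrix lies between $c_1i/\sqrt p$ and $c_2i/\sqrt p$, except with probability $c_3e^{-c_4i^2}$. Here $c_1,\dots,c_4$ are positive absolute constants.

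Let $i_0\ge2\sqrt n$ be a sufficiently large constant times $\sqrt n$, rounded up. By a union bound, except with probability $e^{-n}$, Szarek's estimates hold for all $p\times p$ submatrices and all $i_0\le i\le p/2$. The upper estimate at $i_0$ gives the first part of (4.2). If $\nu(T_0,x)=i\ge2i_0$, the lower estimate at $\lfloor i/2\rfloor$ gives $i=O(x\sqrt n)$, which is the second part. This proves (a).

For (b), assume $\|X\|\le3\sqrt n$. By (2.1) and a union bound, there is $\beta=\beta(\theta)>0$ such that, except with probability $e^{-n}$,
$$\text{every submatrix of }X\text{ whose dimensions differ by at least }p/9\text{ has }\sigma_{\min}\ge\beta\sqrt n.\tag{A.1}$$

We first bound $\Gamma$ below. Let $z_a$ lie in the range of $Z_a$, and suppose by symmetry that $z_1$ is the longest of the three. Let $Y$ consist of the columns $(J_2\cap J_3)\setminus J_1$ of $X$. By (4.1), we may apply (A.1) to the rows $F_1$ of $[X_{J_1}\ Y]$, which gives $\|Y^\top z_1\|\ge(\beta\sqrt n-K)\|z_1\|$. On the other hand, $\|Y^\top z_a\|\le K\|z_a\|$ for $a=2,3$. Thus
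$$3\sqrt n\,\|z_1+z_2+z_3\|\ge\|Y^\top(z_1+z_2+z_3)\|\ge(\beta\sqrt n-3K)\|z_1\|,$$
and $\Gamma\ge(\beta^2/108)I$ for large $n$.

Next, for $J\in\mathcal J$ and $p\le|F|\le p+\sqrt n$, let
$$G=(I+X_{FJ}X_{FJ}^\top)^{-1},$$
padded with zeros to size $n\times n$. Adding rows to a square matrix increases its singular values. So (4.2) and the integral used in (4.6) give $\operatorname{tr}G\le(1+3K_0)\sqrt n$.

If $Z$ is as in (b) for this $J$ and $F$, then $\|G^{-1/2}Z\|^2\le1+K^2$ on $\mathbb R^F$. Equivalently,
$$ZZ^\top\le(1+K^2)G.$$
Taking traces bounds the number of columns of $Z$. For two such matrices we also get $\|Z^\top Z'\|_F^2\le(1+K^2)^2\operatorname{tr}(GG')$. It remains to bound $\operatorname{tr}(GG')$ by a constant, uniformly over $(J,F)$ and $(J',F')$ with $J\ne J'$.

Fix these four sets and put $Y'=X_{F',J\cap J'}$. Let $\Pi_0$ project onto the range of $Y'$, and let $\Pi$ project onto its orthogonal complement $\mathcal H$ in $\mathbb R^{F'}$. By (4.1), $\dim\mathcal H\ge p/8$. We have
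$$G'\le2\Pi G'\Pi+2\Pi_0G'\Pi_0.$$
Since $G\le I$ and $G'\le(I+Y'Y'^\top)^{-1}$, (A.1) gives $\operatorname{tr}(G\Pi_0G'\Pi_0)\le\beta^{-2}$.

For the other term, condition only on $X_J$, which determines $G$ and $\mathcal H$. A rotation $O$ of $\mathcal H$ fixes $Y'$ and preserves the distribution of the other columns of $X_{F'J'}$. So we may replace $G'$ by $OG'O^\top$, with $O$ independent and Haar distributed on $SO(\mathcal H)$. This does not change $\operatorname{tr}G'$. The function
$$\psi(O)=\|G^{1/2}O(\Pi G'\Pi)^{1/2}\|_F$$
is 1-Lipschitz in the Frobenius norm, and $\mathbb E_O\psi^2\le\operatorname{tr}G\operatorname{tr}G'/\dim\mathcal H$.

A 1-Lipschitz function on $SO(k)$, $k\ge3$, exceeds its mean by $t$ with probability at most $e^{-c_5kt^2}$, where $c_5>0$ is absolute [7, Theorem 5.17]. Therefore
$$\operatorname{tr}(G\Pi G'\Pi)^{1/2}\le\big(8\operatorname{tr}G\operatorname{tr}G'/p\big)^{1/2}+t$$
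except with probability $e^{-c_5pt^2/8}$. For a sufficiently large constant $t$, this holds for all of the at most $16^n$ choices of the four sets, except with probability $e^{-n}$. The right side is bounded by a constant, since both traces are $O(\sqrt n)$. The total failure probability is at most $e^{-n/2}+3e^{-n}\le e^{-n/3}$. ∎

## References

[1] D. Achlioptas and A. Coja-Oghlan, Algorithmic barriers from phase transitions, Proc. 49th IEEE FOCS (2008), 793–802.

[2] Z. Chen and J. J. Dongarra, Condition numbers of Gaussian random matrices, SIAM J. Matrix Anal. Appl. 27 (2005), 603–620.

[3] N. Halko, P.-G. Martinsson, and J. A. Tropp, Finding structure with randomness, SIAM Review 53 (2011), 217–288.

[4] H. Huang and K. Tikhomirov, Average-case analysis of the Gaussian elimination with partial pivoting, Probab. Theory Related Fields 189 (2024), 501–567.

[5] N. Karmarkar, R. M. Karp, G. S. Lueker, and A. M. Odlyzko, Probabilistic analysis of optimum partitioning, J. Appl. Probab. 23 (1986), 626–645.

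[6] B. Laurent and P. Massart, Adaptive estimation of a quadratic functional by model selection, Ann. Statist. 28 (2000), 1302–1338.

[7] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge University Press, 2019.

[8] R. Shah and J. Urschel, Entry growth in Gaussian elimination, arXiv:2608.19189, 2026.

[9] D. A. Spielman and X. Yu, Large growth happens: Gaussian elimination with partial pivoting on random matrices, arXiv:2610.08701, 2026.

[10] S. J. Szarek, Condition numbers of random matrices, J. Complexity 7 (1991), 131–149.

[11] L. N. Trefethen, Instability of Gaussian elimination is exponentially rare (proof of partial result), arXiv:2610.04761, 2026.

[12] L. N. Trefethen and R. S. Schreiber, Average-case stability of Gaussian elimination, SIAM J. Matrix Anal. Appl. 11 (1990), 335–360.

[13] J. Urschel, On the growth factor of random matrices, arXiv:2610.06785, 2026.

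[14] J. H. Wilkinson, Error analysis of direct methods of matrix inversion, J. ACM 8 (1961), 281–330.

[15] X. Yang, S. Wen, and Y. Shmalo, Extreme least singular values of random row submatrices with bounded-density subgaussian entries, arXiv:2608.07410, 2026.
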